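# Debugging Propositional Horn Sentences With Meaningful Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin's incremental learner repairs a Horn sentence with $n$ variables and $d$ errors using $O(dn)$ queries, all of them "meaningful". We ask what it costs that only meaningful queries need be answered truthfully, and show that the cost is exponential. If every query is answered, and the initial and correct sentences respect a common ordering of the variables, a polynomial time algorithm uses $O(\log n)$ queries per incorrect clause or missing literal. In Angluin's model, $\Omega(dn)$ queries are necessary for such sentences, so her algorithm is optimal. With at most three literals per clause, polynomial time learners still need $\Omega(dn)$ queries, and arbitrary learners need $\Omega(dn/\log^5 n)$. The last bound uses a Byzantine agreement protocol to build a derivation that meaningful queries cannot bisect.

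## 1 Introduction

Angluin [1] introduced *meaning structures* so that a teacher need not reason about impossible situations, such as a toy with both two wheels and three. She showed that acyclic Horn sentences can be learned from equivalence queries and requests for hints without mentioning such situations. Her incremental algorithm *IHL* spends $O(n)$ queries on each error in the initial sentence. She observed that logarithmic bounds are available for derivation trees [18] and for clauses of two literals [2], and asked whether Shapiro's improvement extends to derivation-DAGs.

In this paper we ask how much of the linear cost is due to the meaning structure. The answer is nearly all of it. Section 3 shows that when every query is answered, any counterexample to an acyclic sentence can be traced to an error by binary search. Sections 4 and 5 show that with a meaning structure no algorithm does much better than *IHL*. For polynomial time learners and clauses of at most three literals, the number of queries rises from $\Theta(d\log n)$ to $\Theta(dn)$. This happens even though the meaning structure also makes the learner's goal weaker.

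Hints are now known to be unnecessary for polynomial time learning [3, 12], but the bounds for those algorithms depend on the whole sentence. Query bounds logarithmic in $n$ are the subject of theory revision [13, 14]. The results there use assignments as examples, and restrict either the Horn sentences or the kind of error. Blum, Chalasani, Goldman, and Slonim [5] study queries that are unreliable near the boundary of a concept. We know of no earlier lower bound that exploits meaning structures. Borrowed techniques are credited where they are used.

## 2 Preliminaries

### 2.1 Sentences and derivations

We follow [1]. There is a set $V$ of $n$ variables. A *clause* $(A\to z)$ has a set $A$ of antecedents and a consequent $z\notin A$. A *sentence* is a conjunction of clauses, so all sentences here are positive. The graph of a sentence has an edge from each antecedent of each clause to its consequent. The sentence is *acyclic* if this graph is. We write $\log$ for $\log_2$.

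Let $\mathrm{cl}_\phi(A)$ be the set of variables obtained from $A$ by forward chaining with $\phi$. Then $\phi\vdash(A\to z)$ if and only if $z\in \mathrm{cl}_\phi(A)$. A set $S$ is *$\phi$-closed* if $\mathrm{cl}_\phi(S)=S$.

A *derivation-DAG* of $(A\to z)$ from $\phi$ is an acyclic graph of variables in which every node has a path to $z$. Each node $x$ is either a source belonging to $A$, or has a (possibly empty) set $P$ of predecessors such that $(P\to x)$ is in $\phi$. If $\phi$ is acyclic, any clause $(P\to z)$ of $\phi$ with $P\subseteq \mathrm{cl}_\phi(A)$ is the last step of some derivation-DAG of $(A\to z)$.

### 2.2 Meaning structures and queries

The correct sentence $\phi_*$ is unknown. So is its *meaning structure* $M$, a family of sets of variables that is closed under subsets and under $\mathrm{cl}_{\phi_*}$. A clause is *meaningful* if its set of antecedents is in $M$. Two sentences are *$M$-equivalent* if they imply the same meaningful clauses.

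An *equivalence query* proposes a sentence $\psi$ over $V$. The reply is *yes* if $\psi$ is $M$-equivalent to $\phi_*$. Otherwise it is a meaningful clause implied by exactly one of the two. This counterexample is *positive* if $\phi_*$ implies it, and *negative* otherwise.

A *request for a hint* proposes a clause $(A\to z)$. For a meaningful clause the reply is:

1. *no*, if $\phi_*$ does not imply it;
2. *one step*, if $\phi_*$ contains a clause $(P\to z)$ with $P\subseteq A$;
3. otherwise, a variable outside $A\cup\{z\}$, chosen by the teacher from some derivation-DAG of the clause from $\phi_*$.

For a meaningless clause every reply is legal. Thus "every query is answered" is the case in which $M$ contains all subsets of $V$.

### 2.3 The debugging problem

The learner is given a sentence $\phi$ and must output one that is $M$-equivalent to $\phi_*$. A meaningful clause of $\phi$ is *incorrect* if $\phi_*$ does not imply it. A meaningful clause of $\phi_*$ is *missing* if it is not implied by $\phi$ with the incorrect clauses removed. These are the *errors*. We call $\phi$ and $\phi_*$ *compatible* if $\phi\wedge\phi_*$ is acyclic.

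If $\phi_*$ is acyclic and there are $d$ errors, *IHL* runs in polynomial time and makes at most $d+1$ equivalence queries and $O(dn)$ requests for hints [1, Theorem 9 and Section 5.5].

## 3 Debugging when every query is answered

Throughout this section $M$ contains all subsets of $V$. Let $\lambda=\lceil\log n\rceil+1$.

### 3.1 Negative counterexamples

We bisect the initial segments of a derivation, as in the Prover–Adversary games of Pudlák and Buss [16].

**The procedure *Locate-Incorrect*$(A\to z)$**

The input is implied by $\phi$ but not by $\phi_*$.

1. List the nodes outside $A$ of a derivation-DAG from $\phi$ in topological order, as $x_1,\dots,x_t=z$. Let $A_j=A\cup\{x_1,\dots,x_j\}$.
2. Using requests $(A_j\to z)$, find by binary search the least $j$ with $z\in \mathrm{cl}_{\phi_*}(A_j)$.
3. Return the clause of $\phi$ used to derive $x_j$.

**Lemma 1** *Locate-Incorrect returns an incorrect clause after at most $\lceil\log t\rceil$ requests.*

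The condition in step 2 is monotone in $j$, false for $0$, and true for $t$. The returned clause has its antecedents in $A_{j-1}$. If $\phi_*$ implied it, then $A_{j-1}$ and $A_j$ would have the same closure under $\phi_*$, contrary to the choice of $j$. Q.E.D.

These queries ask the teacher to assume conclusions that may be false.

### 3.2 Positive counterexamples

A positive counterexample is harder. The derivation to be bisected is unknown, the teacher may change it between hints, and $\phi$ is an unreliable guide to it. We instead bisect an interval of $\phi$-closed sets.

Let $X\subseteq U$ be $\phi$-closed and let $y\in U-X$. Define $E_U(X,y)$ to be a maximal $\phi$-closed set $S$ with $X\subseteq S\subseteq U-\{y\}$. We compute it greedily, trying the variables in a fixed order. The next lemma is the familiar property of copoints in a convex geometry [10].

**Lemma 2** *Let $\phi$ be acyclic and $S=E_U(X,y)$. Then $y\in \mathrm{cl}_\phi(S\cup\{u\})$ for every $u\in U-S$, and $S\cup\{y\}$ is $\phi$-closed.*

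The first statement follows from maximality. Since $S$ is closed, every variable newly derived from $S\cup\{u\}$ is reachable from $u$ in the graph of $\phi$. Suppose a new variable $u$ is derived from $S\cup\{y\}$. Then $u\in U-S$ and $u$ is reachable from $y$. By the first statement $y$ is also reachable from $u$, which gives a cycle. Q.E.D.

**The procedure *Locate-Error*$(A\to z)$**

The input is implied by $\phi_*$ but not by $\phi$.

1. Set $X=\mathrm{cl}_\phi(A)$ and $U=V$.
2. Set $w=|U-X|$, $S=E_U(X,z)$, and $y=z$. While some $x\in U-(S\cup\{y\})$ satisfies
$$|U-E_U(S\cup\{y\},x)|>w/2,$$
replace the pair $(S,y)$ by $(E_U(S\cup\{y\},x),\,x)$.
3. Request a hint for $(S\to y)$. If the reply is *one step*, return $(S\to y)$.
4. If the reply is *no*, record $(S_u,y_u)=(S,y)$ for each $u\in U-S$, and set $U=S$. If $z\in U$, go to step 2. Otherwise return *Locate-Incorrect*$(S_z\cup\{z\}\to y_z)$.
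5. If the reply is a hint $x\in U$, set $X=E_U(S\cup\{y\},x)$ and $z=x$, and go to step 2.
6. If the reply is a hint $x\notin U$, return *Locate-Incorrect*$(S_x\cup\{x\}\to y_x)$.

**Lemma 3** *Let $\phi$ be acyclic and $\phi_*$ arbitrary. Locate-Error runs in polynomial time and executes step 3 at most $\lambda$ times. It returns either an incorrect clause of $\phi$, or a clause that is answered "one step" and is not implied by $\phi$.*

We claim that the following hold whenever step 2 begins.

(i) $X\subseteq U$ are $\phi$-closed, $z\in U-X$, and $\phi_*\vdash(X\to z)$.

(ii) For each $u\notin U$ we have $U\subseteq S_u$, $y_u\in \mathrm{cl}_\phi(S_u\cup\{u\})$, and $y_u\notin \mathrm{cl}_{\phi_*}(S_u)$.

Both hold initially. By Lemma 2 the loop in step 2 is well defined. It strictly enlarges $S$, so it runs at most $n$ times and ends with $X\subseteq S\subseteq U$. Step 4 preserves (ii) by Lemma 2, and preserves (i) if it goes back to step 2. Step 5 preserves (i) because any hint lies in $\mathrm{cl}_{\phi_*}(S)$.

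Next we show that each round at least halves $w$. After step 5 this follows from the stopping condition of the loop. In step 4 the loop must have run at least once, because its initial pair is implied by $\phi_*$. Hence $|U-S|>w/2$, and the new value of $w$ is $|S-X|<w/2$. Since $1\le w\le n$, there are at most $\lambda$ rounds.

A clause returned in step 3 is not implied by $\phi$, because $S$ is $\phi$-closed. Finally, suppose *Locate-Incorrect* is called on $(S_u\cup\{u\}\to y_u)$. Then $u\in \mathrm{cl}_{\phi_*}(S_u)$: in step 4 because $X\subseteq S_z$, and in step 6 because $S\subseteq U\subseteq S_x$. It follows from (ii) that $u\ne y_u$ and that the clause is implied by $\phi$ but not by $\phi_*$. So Lemma 1 applies. Q.E.D.

### 3.3 The algorithm

A clause $(S\to y)$ answered *one step* is reduced to a clause of $\phi_*$ by a standard binary search. Call $K\subseteq S$ *sufficient* if $(K\to y)$ is answered *one step*. This property is monotone. Begin with $K=\emptyset$ and a list of the elements of $S$. While $K$ is not sufficient, find the shortest prefix of the list whose union with $K$ is sufficient, move its last element into $K$, and discard the elements after it.

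The final $K$ is a minimal sufficient set, so $(K\to y)$ is in $\phi_*$. If this clause has $\ell$ literals, the search makes at most $\ell\lambda$ requests.

The debugging algorithm repeatedly makes an equivalence query with its current sentence. It passes each counterexample to the appropriate procedure above. It then deletes the incorrect clause, or reduces and adds the new one.

**Theorem 4** *Suppose every query is answered, and $\phi$ and $\phi_*$ are compatible. Let there be $d$ errors, consisting of $i$ incorrect clauses and of missing clauses with $s$ literals in all. The algorithm finds a sentence equivalent to $\phi_*$ in polynomial time, using at most $d+1$ equivalence queries and $2\lambda(i+s)$ requests for hints.*

The current sentence always consists of clauses of $\phi\wedge\phi_*$, so it is acyclic. Only incorrect clauses are deleted, so each added clause is one of the original missing clauses, and no error is treated twice. A deletion costs at most $2\lambda$ requests. Adding a clause of $\ell$ literals costs at most $\lambda+\ell\lambda\le2\ell\lambda$. Q.E.D.

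For clauses of bounded length this is $O(d\log n)$, which is optimal for deterministic learners when $d\le n/2$. To see this, let $\phi$ be empty and let $\phi_*$ consist of clauses $(b_{j_g}\to z_g)$ for $g=1,\dots,d$, with $\lfloor n/2\rfloor$ candidates for each $j_g$. An adversary answers each request so as to keep at least half of the candidates concerned. For an equivalence query it splits some candidate set as evenly as possible, and contradicts the learner on whether one part implies $z_g$. Each query shrinks one candidate set by a factor of at most 3, so $d\log_3\lfloor n/2\rfloor$ queries are needed.

## 4 Lower bounds with a meaning structure

Our lower bounds allow the learner to be randomized and to succeed with probability only $1/2$. It may also ask meaningless queries and take whatever reply it gets. We count its output as a final equivalence query.

### 4.1 Traps

A *trap* has variables $W\cup\{a\}$, where the *trigger* $a$ is never a consequent. It has an initial sentence $\phi$ and a random secret $\omega$. The secret determines a sentence $\phi_\omega$, compatible with $\phi$, which is obtained by deleting or adding at most $\kappa$ clauses, each having $a$ as an antecedent. The secret also determines a meaning structure $M_\omega$ for $\phi_\omega$ that contains all subsets of $W$.

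The trap has *leakage* $\epsilon$ if there are *default* replies, not depending on $\omega$, as follows.

(T1) Each request $(S\to u)$ with $a\in S$ has a default reply that is legal with probability at least $1-\epsilon$.

(T2) Each sentence $\psi$ that the learner may propose, even one mentioning further variables, has a default clause. With probability at least $1-\epsilon$, this clause is meaningful and is implied by exactly one of $\psi$ and $\phi_\omega$.

Unused variables may be added to $W$, with default reply *no* for requests that mention them.

**Lemma 5** *A trap with leakage $\epsilon$ yields, for each $m\geq 1$, a family of compatible instances with $|W|+m$ variables and at most $\kappa m$ errors, on which the learner needs at least $\frac m2\lfloor 1/(8\epsilon)\rfloor$ queries.*

Replace $a$ by triggers $a_1,\dots,a_m$, copying every clause that mentions it. Give copy $g$ an independent secret $\omega_g$. Let $M$ be the union of the structures $M_{\omega_g}$, each with its own trigger. This is a meaning structure, since triggers are never derived.

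The teacher answers *no* to requests that have two or more triggers as antecedents, or a trigger as consequent. Requests with no trigger are answered by a fixed rule that ignores the secrets.

For a request with the single trigger $a_g$, the teacher *tries* the default for copy $g$ and gives it if it is legal. The first time a default for $g$ is illegal, $g$ becomes *exposed*. From then on its requests get legal replies that depend only on the request and $\omega_g$. For an equivalence query, the teacher tries the defaults of the unexposed copies in order. It exposes each copy whose default is illegal, and gives the first legal default. If there is none, it gives any legal reply.

Let $t=\lfloor1/(8\epsilon)\rfloor$. Fix the learner's coins and all secrets except $\omega_g$. Until $g$ is exposed the dialogue does not depend on $\omega_g$, so the defaults tried for $g$ form a fixed sequence. Hence $g$ is exposed within its first $t$ tries with probability at most $t\epsilon\le1/8$. By Markov's inequality, the probability that this happens to $m/2$ or more copies is at most $1/4$.

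If the learner succeeds, every copy has been exposed. So in some run at least $m/2$ copies have each supplied $t$ default replies. Each query receives only one reply, and the bound follows. Q.E.D.

### 4.2 One long clause

**Theorem 6** *For $1\le d\le n/2$, every learner needs $\Omega(dn)$ queries on compatible instances with at most $d$ incorrect clauses and no missing clauses.*

Let $B=\{b_1,\dots,b_R\}$ and $W=B\cup\{z\}$. The sentence $\phi$ consists of $(B\to z)$ and all the clauses $(a\to b_i)$. The secret is a uniform index $r$, and $\phi_r$ omits $(a\to b_r)$. The meaningful sets are the subsets of $W$ and the subsets of $\{a\}\cup(B-\{b_r\})$.

For (T1), the default for consequent $b_i$ is *one step*, which is legal unless $i=r$. The default for consequent $z$ is *no*, which is always legal.

For (T2), use $(B\to z)$ if $\psi$ does not imply it, and use $(a\to z)$ if $\psi$ does imply that. In the remaining case $\psi$ fails to imply some $(a\to b_i)$, which is a counterexample unless $i=r$.

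The leakage is $1/R$. Apply Lemma 5 with $m=d$ and $R=n-d-1$. Q.E.D.

Thus *IHL* is optimal, whereas Theorem 4 repairs the same sentences with $O(d\log n)$ queries. The query that would help assumes $a$ and half of $B$, and asks about $z$. That clause is implied exactly when it is meaningless.

### 4.3 Short clauses

If the long clause above is replaced by a chain of short ones, the learner can bisect the chain. A different trap is needed. We combine a missing clause with a supply of useless hints, using the "derivation hopping" of [1, Section 5.5]. The only way to exhaust the supply will be to ask a meaningless query.

**Theorem 7** *For $2\le d\le n$, every polynomial time learner needs $\Omega(dn)$ queries on compatible instances with at most $d$ errors and at most three literals per clause. The implied constant depends on the learner.*

Fix $k\ge1$ and $R\geq 2$. The set $W$ consists of $z$, *decoys* $B=\{b_1,\dots,b_R\}$, disjoint blocks $X_1,\dots,X_k$ of $R$ variables each, and *chain* variables $c_{q,h}$ for $1\le q\le R$ and $0\le h\le k$. Let $X$ be the union of the blocks. For all $i$, $q$, $h\ge1$ and $x\in X_h$, the sentence $\phi$ contains
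$$(a\to b_i),\qquad (c_{q,h-1}\wedge x\to c_{q,h}),\qquad (c_{q,k}\wedge b_i\to z).$$
The secret is a uniform index $r$, and $\phi_r$ replaces $(a\to b_r)$ by $(a\to c_{r,0})$. The meaningful sets are the subsets of $W$ and the subsets of $\mathrm{cl}_{\phi_r}(\{a\}\cup X)$. This closure omits $b_r$ and every chain other than chain $r$.

For (T1), consider $(S\to u)$ with $a\in S$, and use the first case that applies.

1. If the request mentions some $c_{q,h}$, the default is *no*. This is legal unless $q=r$.
2. If $u\in X$, the default is *no*. If $u=b_i$, it is *one step*, which is legal unless $i=r$.
3. If $u=z$ and $S$ misses a block or contains all of $B$, the default is *no*. The clause is either not implied or meaningless.
4. Otherwise the default is a hint $b_i\notin S$. This is legal unless $i=r$.

We verify (T2) for sentences with fewer than $R^k$ clauses. For $Y\subseteq X$, let $D(Y)$ be $\{a\}\cup Y\cup B$, together with $z$ if $Y$ meets every block. The closure of $\{a\}\cup Y$ under $\phi_r$ differs from $D(Y)$ only in $b_r$ and in variables of chain $r$. So if $\mathrm{cl}_\psi(\{a\}\cup Y)$ differs from $D(Y)$ at a variable $u$, then $(\{a\}\cup Y\to u)$ is a counterexample for all but at most one $r$.

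Suppose instead that these two sets agree for every $Y$. Let $Y$ have one element from each block, and let $(P\to z)$ be the clause by which $\psi$ derives $z$ from $\{a\}\cup Y$. Then $P\subseteq D(P\cap Y)$, so $z\in D(P\cap Y)$, and hence $P\cap X=Y$. This gives $R^k$ distinct clauses of $\psi$, a contradiction.

The leakage is therefore $1/R$. Apply Lemma 5 with $m=\lfloor d/2\rfloor$ and $R=\Theta(n/k)$. The sentences have size $O(n^2)$, uniformly in $k$. So for large $n$ the learner proposes at most $n^c$ clauses at a time, where $c$ does not depend on $k$. Take $k=c+1$. Q.E.D.

No complexity assumption is involved here. The proof uses only the size of the proposed sentences.

## 5 Short clauses and unrestricted learners

We now remove the limit on size as well. We return to the trap of Theorem 6, and replace its long clause by a circuit whose outputs stay nearly unanimous even when the learner assumes that many of its gates are true.

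### 5.1 An agreement circuit

Our circuits consist of AND and OR gates with two arguments. A *stuck* gate outputs 1 regardless of its arguments. The *density* of a 0–1 vector is its fraction of ones. A vector is *high* if its density is at least $0.9$, and *low* if its density is at most $0.1$.

The construction below is a monotone circuit form of the recursive Byzantine agreement protocols of Berman, Garay, and Perry [4] and Coan and Welch [8]. As in [9], sparse connections suffice because agreement is required only almost everywhere.

**Lemma 8** *For each power of two $R$ there is a circuit $\Gamma_R$ with $R$ inputs, $R$ outputs and $O(R\log 2R)$ gates that behaves as follows whenever fewer than $R/200$ gates are stuck. A high input gives a high output, a low input gives a low output, and every input gives a high or low output.*

We first construct *layers*. Suppose there are $R'$ outputs and at most $2R'$ inputs. Give each output a list of $\Delta$ independent random inputs. For a fixed input vector, the density on a list is wrong by $0.1$ or more with probability $p\le2e^{-\Delta/50}$, by Hoeffding's inequality. The probability that some vector has more than $R'/100$ wrong lists is at most $2^{2R'}2^{R'}p^{R'/100}$. This is less than 1 for a large constant $\Delta$, so we may fix lists for which it does not happen.

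In a *$\theta$-layer*, each output uses $O(1)$ gates of its own to test whether the density on its list is at least $\theta$. Call a layer *on* if its output density is at least $0.98$, and *off* if it is at most $0.02$. With fewer than $R'/100$ stuck gates, a $\theta$-layer is on when the input density is at least $\theta+0.1$, and off when it is at most $\theta-0.1$.

If $R\le200$ then no gate is stuck, and we let every output of $\Gamma_R$ be the majority of the inputs. Otherwise $\Gamma_R$ consists of two *phases* in series. A phase applies three layers to its input: a $0.7$-layer $H$ and a $0.3$-layer $L$, each with $R$ outputs, and a $0.5$-layer $Z$ with $R/2$ outputs. It feeds $Z$ to its own copy of $\Gamma_{R/2}$, and feeds the result to a $0.5$-layer $K$ with $R$ outputs. Output $i$ of the phase is
$$H_i\vee(L_i\wedge K_i).$$

A high input turns $H$ on, and a low input turns $H$ and $L$ off. So a phase preserves high and low vectors, whatever its inner circuit does.

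Call a phase *sound* if its inner circuit has fewer than $R/400$ stuck gates. In a sound phase $K$ is on or off, by induction. Let $\rho$ be the density of the input to such a phase.

1. If $\rho\ge0.6$, then $Z$ is on, so $K$ is on. Also $L$ is on, so the output is high.
2. If $\rho\le0.4$, then $Z$ is off, so $K$ is off. Also $H$ is off, so the output is low.
3. Otherwise $L$ is on and $H$ is off. The output is high if $K$ is on, and low if $K$ is off.

At least one of the two phases is sound, so the final output is high or low. The number of gates satisfies $G(R)=2G(R/2)+O(R)$. Q.E.D.

Now apply a $0.9$-layer with $R$ outputs to inputs $x_1,\dots,x_R$, and follow it by $\Gamma_R$, with outputs $g_1,\dots,g_R$. Add *final* gates $y_i=x_i\wedge g_i$. Call the whole circuit $\Gamma'$. It has $N$ gates, where $R\le N=O(R\log R)$.

**Lemma 9** *If fewer than $R/200$ gates of $\Gamma'$ are stuck, the vector $y$ has density at most $0.2$ or at least $0.7$.*

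If $g$ is low, the first alternative holds. Otherwise $g$ is high. Then the first layer is not off, so $x$ has density greater than $0.8$, and the second alternative holds. Q.E.D.

### 5.2 The trap

Let $R$ be a large power of two, and let
$$k=10\log R,\qquad f=\lceil(800N/R)\ln R\rceil=O(\log^2R).$$

**Public variables.** These are the inputs $X=\{x_1,\dots,x_R\}$, decoys $B=\{b_1,\dots,b_R\}$, a variable $o$, and the variables of two *cells* for each gate of $\Gamma'$. For every $i$, the sentence $\phi$ contains
$$(a\to b_i),\qquad(a\wedge o\to x_i).$$

Each cell has three variables of its own: a switch $\sigma$, an intermediate variable $\mu$, and an output $\nu$. A gate is *represented* by the outputs of its two cells, and is *true* if either is derived. An input is represented by itself. Let $p$ and $p'$ range over the representatives of the first and second arguments of a gate. Each cell of that gate has these clauses:

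1. $(a\to\sigma)$;
2. for an AND gate, $(\sigma\wedge p\to\mu)$ and $(\mu\wedge p'\to\nu)$;
3. for an OR gate, $(\sigma\wedge p\to\nu)$ and $(\sigma\wedge p'\to\nu)$;
4. unless the gate is final, $(\sigma\wedge o\to\nu)$.

**Hidden variables.** These count the true gates in a secret sample of the final gates. For $1\le j\le h\le k$ and $1\le q\le R$ there are variables $s_{h,q}$, $t_{h,q}$ and $c_{h,q,j}$. For each representative $p$ of $y_q$, the sentence $\phi$ contains
$$(s_{h,q}\wedge p\to t_{h,q}),\qquad(t_{h,q}\to c_{h,q,1}).$$
For all $q'$ and $1\le j<h$ it contains
$$(s_{h,q}\wedge c_{h-1,q',j}\to c_{h,q,j}),\qquad(t_{h,q}\wedge c_{h-1,q',j}\to c_{h,q,j+1}).$$
There is one further variable $z$, with the clauses $(c_{k,q,k/2}\wedge b_i\to z)$ for all $q$ and $i$.

**The secret.** The sentence $\phi_\omega$ results from three independent uniform choices.

1. Choose an index $r$ and delete $(a\to b_r)$.
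2. Choose independent indices $q_1,\dots,q_k$. For each $h$, add $(a\to s_{h,q_h})$ and delete $(a\wedge o\to x_{q_h})$.
3. Choose $f$ distinct gates and one cell of each. *Disable* these cells by deleting their clauses $(a\to\sigma)$.

The two sentences are compatible, and $\kappa\le f+2k+1$. The meaningful sets are the subsets of $W$, of $T=\mathrm{cl}_{\phi_\omega}(\{a,o\})$, and of $T'=\mathrm{cl}_{\phi_\omega}(\{a\}\cup X)$.

Neither $T$ nor $T'$ contains $b_r$, a variable of a disabled cell, or a hidden variable whose indices satisfy $q\ne q_h$. Starting from a set that contains $a$ but neither $z$ nor a hidden variable, $\phi_\omega$ derives $z$ exactly when at least half of $y_{q_1},\dots,y_{q_k}$ become true. Every gate has an enabled cell, so all gates are true in $T'$, and $z\in T'$. All the sampled gates are false in $T$, so $z\notin T$. Also $o\notin T'$.

**Lemma 10** *This trap has leakage $O((\log R)/R)$, with no restriction on the proposed sentences.*

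For (T2), use $(\{a\}\cup X\to z)$ if $\psi$ does not imply it, and use $(a\wedge o\to z)$ if $\psi$ does imply that. In the remaining case $\psi$ fails to imply some $(a\wedge o\to x_i)$. This is a counterexample unless $i$ is sampled, which has probability at most $k/R$.

For (T1), consider $(S\to u)$ with $a\in S$. A default can be illegal only when $S$ is meaningful. There are three cases.

*The request mentions a hidden variable.* The default is *no*. If that variable has indices $h,q$, the default is legal unless $q=q_h$, which has probability $1/R$. In the other two cases we assume that no hidden variable is mentioned.

*The consequent is public.* Call a public variable *affected* if it is $b_r$ or a sampled input, or if it belongs to a disabled cell or to a cell of a gate that reads a sampled input. Each public variable is affected with probability at most
$$\eta=f/N+(2k+1)/R=O((\log R)/R).$$
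Every deleted clause has an affected consequent.

Public variables are derived only from $a$ and other public variables, so $\phi_\omega$ derives none that $\phi$ does not. We claim that from a meaningful $S$, the two sentences derive the same unaffected public variables. This is clear outside the cells.

If $o\notin S$, both sentences see the inputs $S\cap X$. The set $S$ meets no disabled cell, and every gate has an enabled cell. By induction along the circuit, each gate has the same value under both sentences. If $o\in S$, every gate that is not final is true under both, and so is every unsampled input. In either case an unaffected cell receives the same argument values under both sentences, which proves the claim.

If $u\notin \mathrm{cl}_\phi(S)$, the default is *no*. Otherwise fix a clause $(P\to u)$ of $\phi$ with $P\subseteq \mathrm{cl}_\phi(S)$, taking $P\subseteq S$ if possible. The default is *one step* if $P\subseteq S$, and otherwise a hint in $P-S$. By the claim it is legal unless a variable in $P\cup\{u\}$ is affected. That has probability at most $3\eta$.

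*The consequent is $z$.* If $B\subseteq S$, the request is meaningless. If $o\in S$, it is either meaningless or has $S\subseteq T$. In both cases *no* is always legal, so assume that neither holds.

Say that $S$ *touches* a gate if it meets one of its cells. If $S$ touches at least $R/200$ gates, the default is *no*. To check this, draw the disabled cells one at a time. Given the earlier draws, each meets $S$ with probability at least
$$\frac{R/200-f}{2N}\ge\frac R{800N}.$$
By the choice of $f$, the request is meaningful with probability at most $1/R$.

Suppose finally that $S$ touches fewer than $R/200$ gates. The gate values that $\phi$ derives from $S$ are those of $\Gamma'$ on input $S\cap X$, with some of the touched gates stuck. The resulting vector $y$ does not depend on $\omega$. We showed above that $\phi_\omega$ derives the same vector whenever $S$ is meaningful.

By Lemma 9, the density of $y$ is at most $0.2$ or at least $0.7$. In the first case the default is *no*. In the second it is a fixed hint $b_i\notin S$. The default is legal unless $i=r$ or the sample falls on the wrong side of $1/2$. By Hoeffding's inequality this has probability at most $1/R+e^{-0.08k}\le2/R$. Q.E.D.

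**Theorem 11** *There is a constant $C$ such that for $C\log^2n\le d\le n$, every learner needs $\Omega(dn/\log^5n)$ queries on compatible instances with at most $d$ errors and at most three literals per clause. This holds regardless of running time and of the size of the proposed sentences.*

The trap has $|W|=O(R\log^2R)$ and $\kappa=O(\log^2R)$. Choose $R=\Theta(n/\log^2n)$ with $|W|\le n/2$, and choose $m=\Theta(d/\log^2n)$ with $\kappa m\le d$. The leakage is $O((\log^3n)/n)$ by Lemma 10, and Lemma 5 gives the bound. Q.E.D.

## 6 Appendix: The cost of a single derivation

Appendix C of [1] proposes finding an incorrect clause by cutting a derivation-DAG along small boundaries. We observe that the exact cost of this search is a known graph parameter.

Let $G$ be a DAG with $t$ nodes and a unique sink $z$. Let $\phi_G$ contain the clause $(P_v\to v)$ for each node $v$, where $P_v$ is its set of predecessors. Suppose $(\emptyset\to z)$ is given as a negative counterexample.

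In the game of Raz and McKenzie [17], the first round colors $z$ red. In each later round one player names a node and an adversary colors it red or blue. Play ends when some red node has all its predecessors blue. Chan [6] proved that the number of rounds under optimal play is the reversible pebbling number $\mathrm{RPeb}(G)$. We use the conventions of [7, Section 2].

**Lemma 12** *In the worst case over $\phi_*$ and $M$, a deterministic procedure needs exactly $\mathrm{RPeb}(G)-1$ requests for hints to name an incorrect clause of $\phi_G$.*

For the upper bound, play the game using the meaningful requests $(\emptyset\to v)$, reading *no* as red and any other reply as blue. The clause of the final red node is incorrect.

For the lower bound, let $T$ be any set of nodes that omits $z$. Let $\phi_*$ consist of the clauses $(\emptyset\to v)$ for $v\in T$, and let $M$ consist of the subsets of $T$. It is legal to answer $(S\to v)$ by *one step* if $v\in T$ and by *no* otherwise. Each request then reveals the color of one node. The clause for $v$ is incorrect exactly when $P_v\subseteq T$ and $v\notin T$. This holds for every $T$ consistent with the replies only when the game has ended. Q.E.D.

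For in-degree two, the cost can therefore be $\Omega(t/\log t)$, since this many pebbles can be necessary even in ordinary pebbling [15]. Deciding whether the cost is at most a given number is PSPACE-complete [7, Theorem 3.2]. When every query is answered, Lemma 1 bounds it by $\lceil\log t\rceil$ for every DAG.

## 7 Comments

We have shown that Shapiro's logarithmic improvement extends to all derivation-DAGs, and to missing clauses, provided the teacher will reason from impossible assumptions. Otherwise the linear cost of *IHL* is unavoidable. In all three traps every clause of both sentences is itself meaningful. The difficulty lies only in the queries needed to compare them.

Three questions remain. First, Lemma 3 needs only that $\phi$ be acyclic, but Theorem 4 uses compatibility to keep it so as clauses are added. We do not know whether it suffices for $\phi$ and $\phi_*$ to be acyclic separately. Second, Theorem 11 is a factor of $\log^5n$ below the upper bound. Third, Theorem 6 holds however hints are chosen, but Theorems 7 and 11 let the teacher move between derivations. We have not determined the cost for short clauses when the teacher must keep to a single derivation, as suggested in [1, Section 5.4].
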